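# A Short Proof That Prediction Markets for Arbitrarily Risk Averse Traders Pay Exponentially Small Rewards under Sybilproofness and Bounded Subsidy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of an impossibility theorem of Dimitrov, Sami, and Epelman. The theorem concerns sequential forecasting mechanisms with bounded subsidy, in which a reward does not depend on the values of later reports. If such a mechanism is myopically strategyproof, individually rational, and sybilproof for all risk-averse traders, then in some information structure a trader's expected reward per unit of information is exponentially small in the number $n$ of traders. The original proof builds the information structures inductively against the mechanism. Ours uses one fixed random walk and one attack: a trader reports honestly and then guesses the next trader's signal. It gives the bound $O(n^2(2/3)^n)$. One further estimate gives $O(n^2 2^{-n})$, which is optimal up to a factor $O(n^2)$.

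## 1 Introduction and Related Work

A subsidized prediction market pays traders, one after another, to revise a public forecast. Hanson's market scoring rule [5] makes honest revision optimal for myopic, risk-neutral traders. However, it exposes them to losses, which a risk-averse trader may refuse to bear.

Dimitrov, Sami, and Epelman [3] studied what it costs to accommodate traders whose risk aversion is arbitrary and unknown. Their *market-like* mechanisms take reports in sequence and may not base a reward on the values of later reports. They must also be myopically strategyproof, individually rational, sybilproof, and of bounded subsidy. The main theorem of [3] says that, for suitable information structures, every such mechanism gives some trader an expected reward that is exponentially small relative to the information she supplies.

In this paper we address the question: *Is there a direct reason for the exponential decay?* We show that there is. A mechanism that every risk-averse trader will join cannot impose losses. A trader can therefore report honestly, take a second identity, and guess the next trader's binary signal. She is right half the time, and the second identity loses nothing when she is wrong. To deter this attack, the smallest expected reward must shrink to at most $2/3$ of its value with each added trader. It remains to choose an information structure in which informativeness is only polynomially small, and a simple random walk suffices.

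### 1.1 Related Work

The proof outlined in [3, Section 4] rests on three preliminary facts: rewards are non-negative, informativeness is comparable to the squared change in the posterior, and expected rewards under different posteriors are comparable. It then builds each information structure from the previous one by splitting a report in two, while keeping earlier histories consistent. A case distinction on the mechanism's rewards decides how to split. A split reduces both reward and informativeness, so the two losses must be weighed at every step. The resulting factor per step is $\frac{0.5+c}{0.5-c}\cdot\frac{80}{81}$, for a suitably small $c>0$. That work also has a journal version [4]. We had access only to the conference text, so our comparison is with the argument described there. We know of no independent proof.

We take from [3] the non-negativity of rewards, the quadratic estimate of informativeness, the use of symmetric steps around $1/2$, and the idea that sybilproofness drives the decay. Whatever we need of these is proved below. Our contribution is to apply the guessing attack to rewards averaged over all histories. This removes the comparison of rewards across posteriors, the inductive construction, the case distinction, and the tuning of constants. Informativeness enters once, in a final division. The conclusion is also stronger: the structures do not depend on the mechanism, and the bound holds on average over histories.

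Similar recurrences are known in settings without forecasts. In query incentive networks, sybilproofness implies $x(i,n)\ge x(i,n+1)+x(i+1,n+1)$ for the reward at position $i$ of a path of length $n$; see Zhang and Tang [8], who build on Nath *et al.* [7] and Zhang *et al.* [9]. Mazorra and Della Penna [6, Proposition 3] show that the best sybilproof rule for sharing a prize equally among $n$ identities gives each a fraction $2^{1-n}$ of it. In a prediction market, the second identity lacks the signal of the trader whose place it takes. Guessing recovers such a recurrence, with a factor $1/2$ on the last term.

## 2 Model, Notation, and Definitions

In this section we recall the model of [3]. The outcome to be forecast is $\omega\in\{0,1\}$. Agent $k$ sees a private binary signal $s_k$ and the history $\mu_k=(r_1,\dots,r_{k-1})$, and makes a report $r_k\in[0,1]$.

If $n$ reports are made in total, a report $r$ after history $\mu$ earns a reward $\rho(r,\mu,n,\omega)$. The reward may be randomized, but its distribution depends only on these four arguments. In particular, it does not depend on who reports (*anonymity*), and it is defined for every report (*guaranteed liquidity*). We write $R(r,\mu,n,\omega)$ for its mean over the mechanism's randomization, which is taken to be finite.

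An agent maximizes the expectation of a value function $V$ that is weakly increasing and concave, with $V(0)=0$. We write $E_{\omega\sim p}$ for expectation over the mechanism's randomization and over an outcome with $\Pr(\omega=1)=p$. A mechanism is *market-like* if the following properties hold for every such $V$, every $n$, every history $\mu$ of length less than $n$, and every belief $p$.

**P1: Myopically Strategyproof:** The report $r=p$ maximizes $E_{\omega\sim p}V(\rho(r,\mu,n,\omega))$, and it is individually rational:
$$E_{\omega\sim p}V(\rho(p,\mu,n,\omega))\ge 0. \tag{1}$$

**P2: Sybilproofness:** Two consecutive reports $a,b$ are never better than one honest report:
$$E_{\omega\sim p}V(\rho(p,\mu,n,\omega))\ \ge\ E_{\omega\sim p}V\big(\rho(a,\mu,n+1,\omega)+\rho(b,(\mu,a),n+1,\omega)\big). \tag{2}$$

**P3: Bounded Subsidy:** Whatever the number and values of the reports, the expected total reward is less than a constant $\beta$.

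Three more definitions are needed to state the results.

**Information Structure:** An information structure is a joint distribution of $(s_1,\dots,s_n,\omega)$. An honest Bayesian agent reports $r_k=\Pr(\omega=1\mid\mu_k,s_k)$.

**Informativeness:** Let $H(x)=-x\ln x-(1-x)\ln(1-x)$. The informativeness of an honest Bayesian agent $k$, given the history, is the expected drop in entropy due to her signal:
$$J_k=H\big(\Pr(\omega=1\mid\mu_k)\big)-E[H(r_k)\mid\mu_k].$$

**Normalized Expected Reward:** When $J_k>0$, this is
$$N_k=E[R(r_k,\mu_k,n,\omega)\mid\mu_k]\,/\,J_k .$$
The *minimum* normalized expected reward is the least value of $N_k$ over all agents and all histories of positive probability.

## 3 A Benchmark Mechanism

In this section we record what a market-like mechanism can achieve. The proof of Theorem 1 does not depend on it.

The mechanism of [3] is Allen's sweepstakes [1] for Brier's quadratic score [2], with winning probabilities scaled by $4^{-n}$. As in [6], the scale $2^{-n}$ is enough. Pay a report $r$ the reward 1 with probability $2^{-n}(1-(r-\omega)^2)$, and 0 otherwise.

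An agent with belief $p$ then has expected value $2^{-n}V(1)S(r,p)$, where $S(r,p)=1-p(1-p)-(r-p)^2$. This is non-negative and is largest at $r=p$, which gives P1. Since $V(2)\le 2V(1)$, two reports $a,b$ are worth at most
$$2^{-n-1}V(1)\big(S(a,p)+S(b,p)\big)\le 2^{-n}V(1)S(p,p),$$
which gives P2. The expected total reward is at most $n2^{-n}<1$, so P3 holds with $\beta=1$. Finally, $S(p,p)\ge 3/4>\ln 2\ge J_k$. In every information structure, therefore, $N_k\ge 2^{-n}$ whenever $N_k$ is defined.

## 4 Impossibility Result

**Theorem 1.** *For each $n\ge1$ there is an information structure $I^{(n)}$ with $n$ agents for which the following holds. In every anonymous, guaranteed liquidity mechanism satisfying* **P1–P3**, *if all agents update by Bayes' rule and report honestly, then some agent $k$ has*
$$E[N_k]\ \le\ 12\,\beta\, n^2\,(2/3)^n .$$
*In particular, the minimum normalized expected reward obeys the same bound, and so decreases exponentially with $n$.*

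*Proof.* Fix $n$ and let $\delta=1/(4n)$. In $I^{(n)}$, the signals $s_1,\dots,s_n$ are independent and uniform on $\{-1,+1\}$, and
$$\Pr(\omega=1\mid s_1,\dots,s_n)=\tfrac12+\delta(s_1+\dots+s_n).$$
Later signals have mean zero, and each honest report reveals its author's signal. The honest reports therefore form the random walk
$$r_0=\tfrac12,\qquad r_k=r_{k-1}+\delta s_k=\Pr(\omega=1\mid s_1,\dots,s_k),$$
which stays in $[1/4,3/4]$.

*Rewards are non-negative.* Apply (1) with $V(x)=\min(x,0)$ and a belief $r\in(0,1)$. It shows that the report $r$ incurs a loss with probability zero. Both outcomes have positive probability under this belief, so $R(r,\mu,m,\omega)\ge0$ for both values of $\omega$, every market size $m$, and every history $\mu$.

*Every agent is informative.* Since $H''(x)=-1/(x(1-x))\le-4$, after every history we have
$$J_k=H(r_{k-1})-\frac{H(r_{k-1}+\delta)+H(r_{k-1}-\delta)}2\ \ge\ 2\delta^2=\frac1{8n^2}. \tag{3}$$

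*Guessing forces decay.* For $1\le k\le m\le n$, let
$$u(m,k)=E\,R(r_k,\mu_k,m,\omega),\qquad u_m=\min_{1\le k\le m}u(m,k).$$
Thus $u(m,k)$ is agent $k$'s expected reward when only the first $m$ agents trade.

Let $k\le m<n$. Suppose that agent $k$ reports $r_k$ and then, under a second identity, reports $r_k+\delta$ or $r_k-\delta$. The mean reward of the second report is, respectively,
$$X_\pm=R(r_k\pm\delta,\ \mu_{k+1},\ m+1,\ \omega).$$
Given $s_1,\dots,s_k$, the probability that $\omega=1$ is $r_k$. We may therefore apply (2) to a market of $m$ reports, with $V(x)=x$, $p=a=r_k$ and $b=r_k\pm\delta$, and then average over $s_1,\dots,s_k$. For each of the two signs, this gives
$$u(m,k)\ \ge\ u(m+1,k)+E X_\pm . \tag{4}$$
Whatever $s_{k+1}$ is, one of $X_+,X_-$ equals $R(r_{k+1},\mu_{k+1},m+1,\omega)$ and the other is non-negative. Hence
$$EX_++EX_-\ \ge\ u(m+1,k+1). \tag{5}$$
Averaging the two inequalities (4) and using (5), we obtain
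$$u(m,k)\ \ge\ u(m+1,k)+\tfrac12\,u(m+1,k+1)\ \ge\ \tfrac32\,u_{m+1}.$$
This holds for all $k\le m$, so $u_{m+1}\le\frac23u_m$. By P3, $u_1<\beta$. Some agent $k$ therefore has $u(n,k)\le\beta(2/3)^{n-1}$, and (3) gives
$$E[N_k]\ \le\ 8n^2\,u(n,k)\ \le\ 12\,\beta\,n^2\,(2/3)^n. \qquad\blacksquare$$

**Remark 1 (the optimal base).** Only (5) needs to be tightened. Given $s_1,\dots,s_k$ and $\omega$, Bayes' rule shows that $s_{k+1}=\pm1$ has probability $\frac{r_k\pm\delta}{2r_k}$ if $\omega=1$, and $\frac{1-r_k\mp\delta}{2(1-r_k)}$ if $\omega=0$. Each of these is at most $\frac{1+4\delta}{2}=\frac{n+1}{2n}$. Since $X_\pm$ are non-negative functions of $s_1,\dots,s_k,\omega$, we get
$$u(m+1,k+1)\le\tfrac{n+1}{2n}\,(EX_++EX_-).$$
Using this in place of (5) gives $u_{m+1}\le\frac12\big(1+\frac1{2n+1}\big)u_m$, and so $u_n\le 2\sqrt e\,\beta\,2^{-n}$. Some agent therefore has
$$E[N_k]\le 27\,\beta\,n^2\,2^{-n}.$$
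By Section 3, this is optimal up to a factor $O(n^2)$.

**Remark 2 (conventions).** The exponential decay does not depend on how the following details of the model are read.

- *Conditioning.* The proof bounds the unconditional expected reward from above, and the informativeness from below at every history. The bound therefore also holds if the numerator of $N_k$ is conditioned on $s_k$ as well, or if numerator and denominator are each averaged over histories.
- *Strictly increasing value functions.* If only these are allowed, apply (1) with $V(x)=\min(x,\varepsilon x)$ and let $\varepsilon\downarrow0$ to obtain non-negativity.
- *The distribution of $\omega$ in P3.* We used P3, under the true distribution, only to bound $u_1$. Alternatively, let $B=E_{\omega\sim1/2}\,\rho(\frac12,\emptyset,1,\omega)$, a constant of the mechanism. For a risk-neutral agent with belief $1/2$, P1 gives $R(r,\emptyset,1,0)+R(r,\emptyset,1,1)\le 2B$ for all $r$. By non-negativity, $u_1\le2B$. The bounds then hold with $2B$ in place of $\beta$, whichever distribution P3 refers to.

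## 5 Conclusion

We have proved the impossibility theorem of Dimitrov, Sami, and Epelman from one sybil attack on one random walk. The same information structures work against every market-like mechanism, and some agent's normalized expected reward is exponentially small even on average over histories. With unit subsidy, the best normalized expected reward that a market-like mechanism can guarantee to all $n$ agents, in every information structure, lies between $2^{-n}$ and $27n^22^{-n}$.
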